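# On optimal snapshot weights in Vandermonde–Khatri–Rao least squares problems with applications to DMD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The amplitudes in the dynamic mode decomposition (DMD) solve a least squares problem whose matrix is the Khatri–Rao product of a weighted Vandermonde matrix and the Ritz vectors. This paper asks how small its scaled condition number can be made by choosing the weights of the $m$ snapshots. The Ritz values are assumed distinct and nonzero, and are otherwise arbitrary complex numbers. For each $T\ge1$ we give an explicit number $N_T$, computed from the Ritz values, with the following property. Let $0<\varepsilon<1$. If $m\le\varepsilon N_T/7$, no two-sided diagonal scaling brings the condition number of the Vandermonde matrix down to $e^{(1-\varepsilon)T}$. If $m\ge C\log(2/\varepsilon)N_T$, with $C$ an absolute constant, suitable weights bring it down to $6Te^{(1+\varepsilon)T}$. For given Ritz vectors, we show that the attainable singular values are determined, up to a tolerance and a factor in $m$ depending only on that tolerance, by the Ritz vectors that belong to nearby Ritz values. As an illustration, a well conditioned weighted Vandermonde matrix needs of the order of $\ell$ snapshots for a planar grid of $\ell$ nodes, $\ell^{4/3}$ for random nodes in an annulus, and at least $\ell^2$ for nodes in $[1/2,1]$.

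**Keywords:** condition number, diagonal scaling, dynamic mode decomposition, Khatri–Rao product, Vandermonde matrix, weighted least squares

## 1. Introduction

The DMD [16] represents the snapshots $f_1,\dots,f_m$ of a dynamical process by $\ell$ Ritz pairs $(\lambda_j,z_j)$. Drmač, Mezić and Mohr [6] compute the amplitudes $\alpha_j$ from the weighted problem

$$
\sum_{k=0}^{m-1}w_k^2\,\Big\|f_{k+1}-\sum_{j=1}^{\ell}z_j\alpha_j\lambda_j^{k}\Big\|_2^2\longrightarrow\min. \tag{1.1}
$$

They show that the accuracy of the normal equations is governed by the condition number of the coefficient matrix after its columns have been normalized. They bound this number by that of the weighted and normalized Vandermonde matrix $(w_k\lambda_j^k)$.

In [6] the weights are given, and express which snapshots matter. Here we treat them as unknowns. *How well conditioned can (1.1) be made by the choice of the weights, and how many snapshots does that take?*

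The simplest form of the answer is as follows. Let the $\ell\ge2$ Ritz values be distinct and nonzero, and put $s_j=\log|\lambda_j|$ and $d_j=\min_{i\ne j}|\log(\lambda_i/\lambda_j)|$. Fix $K>1$. The least $m$ for which some weights make the scaled Vandermonde condition number at most $K$ is, up to factors depending only on $K$,

$$
N_*=\ell+\int_{-\infty}^{\infty}\max_j\frac{1}{(d_j+|s-s_j|)^2}\,ds. \tag{1.2}
$$

Two modes at distance $d<1$ must be observed during a time window of length about $1/d$. Pairs with the same growth rate can share a window, while pairs with different growth rates need different windows. The integral adds up these demands. A variant of (1.2) covers large condition numbers, and another takes the Ritz vectors into account.

Most work on Vandermonde conditioning concerns unit weights. Square Vandermonde matrices are exponentially ill conditioned for real nodes [4], and more generally unless the nodes are spread evenly near the unit circle [15]. Shah and Urschel [18] express the rate through logarithmic potentials. For rectangular matrices with nodes on the circle, Moitra [14] proved good conditioning once $m$ exceeds the reciprocal separation. Clustered nodes are treated in [2, 11], and nodes in the disk by Aubel and Bölcskei [1].

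Optimal scaling goes back to Bauer [3], and Gautschi [8] studied it for square Vandermonde matrices. Weights for separated nodes on the torus are analyzed in [7], and weighted sampling of infinite operator orbits in [19]. Recent lower bounds for Hadamard products [9, 13] apply to (1.1) for fixed weights, but do not use the positions of the nodes. In function theory, interpolating sets are characterized for a given radial weight [5, 17], whereas here the set is given and the weight is sought. To our knowledge, the optimum over the weights has not been determined before for general complex nodes.

Several ingredients of the proofs are known. Smooth windows go back to Ingham [10], and Jensen's formula is the usual source of necessary density conditions. Products of elementary interpolants are used in [11]. Lemma 3.2 is a localization argument of the kind used for band operators [12].

In §2 we encode the weights in a polynomial. The problem with given Ritz vectors is solved in §3. In §4 we use that solution to determine the optimal scaling of the Vandermonde matrix. Examples follow in §5.

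## 2. Preliminaries

Throughout, $\ell\ge2$, the numbers $\lambda_j=e^{s_j+\mathrm i\theta_j}$ are distinct, and $d_{ij}=|\log(\lambda_i/\lambda_j)|$ with the principal branch. The letters $C,c$ denote positive absolute constants, not always the same.

For a matrix $Y$, we write $\operatorname{sv}(Y)$ for the set of square roots of the eigenvalues of $Y^*Y$. The submatrix with column indices in $E$ is $Y_E$. The Khatri–Rao product $G\odot Y$ has the columns $g_j\otimes y_j$.

### 2.1. Weights as a polynomial

A *weight polynomial* is a nonzero polynomial $P(x)=\sum_kw_k^2x^k$ with $w_k\ge0$. It can be used with $m$ snapshots if $\deg P<m$. Zero weights may be replaced by small positive ones, with an arbitrarily small effect on the singular values below. Define

$$
v_P(\lambda)=\frac{(w_k\lambda^k)_k}{\sqrt{P(|\lambda|^2)}},\qquad V_P=\big(v_P(\lambda_1),\dots,v_P(\lambda_\ell)\big),\qquad S_P(Y)=V_P\odot Y.
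$$

If $Z=(z_1,\dots,z_\ell)$ has unit columns, then $S_P(Z)$ is the coefficient matrix of (1.1) with normalized columns. Its Gram matrix is the matrix $C_s$ of [6, §5].

**Proposition 2.1.**

1. $\|G\odot Y\|_2\le\|Y\|_2\max_j\|g_j\|_2$. If $G$ has unit columns and $\operatorname{sv}(Y)\subset[a,b]$, then $\operatorname{sv}(G\odot Y)\subset[a,b]$.
2. The matrices $V_{PQ}$ and $V_P\odot V_Q$ have the same Gram matrix.

*Proof.* The first claim follows from $\|(G\odot Y)x\|_2^2=\sum_k\|Y(G_{kj}x_j)_j\|_2^2$. The second follows from

$$
(V_P^*V_P)_{ij}=\frac{P(\bar\lambda_i\lambda_j)}{\sqrt{P(|\lambda_i|^2)P(|\lambda_j|^2)}}.\qquad\square
$$

Part 1 is Schur's inequality, on which the bounds of [6] rest. Together with part 2, it says that *multiplying $P$ by another weight polynomial never spoils a singular value bound*, on any subset of the columns. Weights designed for different purposes can therefore be combined, at the price of adding their degrees.

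Part 1 also gives $\kappa_2(S_P(Z))\le\kappa_2(V_P)$. Equality is approached as the $z_j$ become parallel, so $\kappa_2(V_P)$ is the worst case over all Ritz vectors.

### 2.2. The mean time of a mode

For real $s$, the numbers $p_s(k)=|v_P(e^s)_k|^2$ form a probability distribution on the times $k$. Let $\mu(s)$ and $\operatorname{var}(s)$ be its mean and variance, and let $\psi(s)=\frac12\log P(e^{2s})$. Differentiation gives

$$
\psi'=\mu,\qquad \partial_sp_s(k)=2(k-\mu(s))\,p_s(k),\qquad \mu'=2\operatorname{var}. \tag{2.1}
$$

For $J=[s',s'']$ put $\Delta(J)=\mu(s'')-\mu(s')$. Two intervals *overlap* if they have a common interior point. Since $\mu$ is nondecreasing and $0\le\mu\le\deg P$,

$$
\sum_J\Delta(J)\le\deg P\qquad\text{for every family of nonoverlapping intervals.} \tag{2.2}
$$

Both of our lower bounds come from (2.2).

## 3. Reconstruction with given Ritz vectors: a local criterion

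### 3.1. Bad intervals and their cost

Let $J$ be a compact interval of length $|J|>0$. A nonempty index set $E$ *fits* $J$ if the $s_j$, $j\in E$, lie in $J$, and the $\theta_j$, $j\in E$, lie on a closed arc of length at most $|J|$. The second condition is void if $|J|\ge2\pi$.

Let $Y$ have $\ell$ unit columns, and let $0<a\le1\le b$. We call $J$ *bad* if $\operatorname{sv}(Y_E)\not\subset[a,b]$ for some $E$ that fits $J$, and *good* otherwise. Define

$$
\operatorname{cost}(J)=\max(1,1/|J|),\qquad N(Y;a,b)=\sup\sum_J\operatorname{cost}(J),
$$

where the supremum is over families of nonoverlapping bad intervals. Such a family has at most $\ell$ members, each of length at least $\min_jd_j/\sqrt2$. Hence $N$ is finite. It is zero if $\operatorname{sv}(Y)\subset[a,b]$, and at least one otherwise.

**Theorem 3.1.** *Let $0<\varepsilon<1$ and $N=N(Y;a,b)$.*

1. *If $\operatorname{sv}(S_P(Y))\subset[a+\varepsilon b,\ b-\varepsilon b]$, then $\deg P\ge\varepsilon^2N/6$.*
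2. *There is a weight polynomial $P$ with $\deg P\le CN\log(2/\varepsilon)$ and $\operatorname{sv}(S_P(Y))\subset[a-\varepsilon b,\ b+\varepsilon b]$.*

The constants do not depend on $\ell$, on the Ritz values or on $Y$. In particular, linear dependence among the Ritz vectors is expensive only when it occurs among modes with nearby Ritz values.

### 3.2. Proof of the lower bound

Let $E$ fit $J$, and write $\Delta=\Delta(J)$. We first show that, after multiplication by unimodular scalars, all vectors $v_P(\lambda_j)$, $j\in E$, are within a distance $\gamma$ of one unit vector $u$, where

$$
\gamma^2=6\Delta/\operatorname{cost}(J). \tag{3.1}
$$

By (2.1), there is $s_*\in J$ with $\operatorname{var}(s_*)\le\Delta/(2|J|)$.

Suppose that $|J|\le1$. Let $\theta_*$ be the midpoint of the arc, and put $u=v_P(e^{s_*+\mathrm i\theta_*})$. By (2.1), $\|\partial_sv_P(e^{s+\mathrm i\theta})\|_2^2=\operatorname{var}(s)$. Moving $s_j$ to $s_*$ therefore changes the vector by at most

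$$
\int_J\sqrt{\operatorname{var}(s)}\,ds\le\sqrt{|J|\Delta/2}.
$$

For $|\omega|\le|J|/2$ we also have

$$
\big\|e^{-\mathrm i\mu(s_*)\omega}v_P(e^{s_*+\mathrm i(\theta_*+\omega)})-u\big\|_2\le|\omega|\sqrt{\operatorname{var}(s_*)}\le\tfrac12\sqrt{|J|\Delta/2}.
$$

The sum of the two bounds is at most $\gamma$.

Suppose that $|J|>1$. Let $k_*$ be an integer nearest to $\mu(s_*)$, and put

$$
f_\pm(s)=\sum_kp_s(k)\,(k-k_*)_\pm,\qquad x_\pm=\max(\pm x,0).
$$

Every integer $k$ satisfies $|k-k_*|\le|k-k_*|^2\le4|k-\mu(s_*)|^2$. Hence $f_+(s_*)+f_-(s_*)\le2\Delta$.

By (2.1), $f_\pm'$ is twice the covariance of $k$ and $(k-k_*)_\pm$. Thus $f_+$ is nondecreasing and $f_-$ is nonincreasing. Since $f_+-f_-=\mu-k_*$, their variations over $J$ add up to $\Delta$. It follows that $1-p_s(k_*)\le f_+(s)+f_-(s)\le3\Delta$ on $J$. Taking for $u$ the coordinate vector with index $k_*$, we get squared distances $2-2\sqrt{p_{s_j}(k_*)}\le6\Delta$. This proves the claim in both cases.

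By Proposition 2.1, the extreme singular values of $S_P(Y)_E$ differ from those of $Y_E$ by at most $\gamma\|Y_E\|_2$. Now let $J$ be bad, let $E$ be a set that makes it bad, and suppose that $\gamma<\varepsilon$. If $\|Y_E\|_2>b$, then $\|S_P(Y)_E\|_2>b-\varepsilon b$. Otherwise $\sigma_{\min}(Y_E)<a$, and then $\sigma_{\min}(S_P(Y)_E)<a+\varepsilon b$. Both contradict the hypothesis of part 1.

Therefore $\Delta(J)\ge\varepsilon^2\operatorname{cost}(J)/6$ for every bad $J$, and (2.2) completes the proof. $\square$

### 3.3. A localization lemma

The following lemma will be used twice, once for the frequencies and once for the growth rates.

**Lemma 3.2.** *Let $p$ run through $\mathbb Z$ or $\mathbb Z/q\mathbb Z$, $q\ge3$. Let $(X_p)$ be a partition of a measure space $X$, and $(E_p)$ a partition of the column indices of $Y$, with empty parts allowed. Let $\phi_j$ be unit vectors in $L^2(X)$. Assume that, for all $p$,*

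$$
\operatorname{sv}(Y_{E_{p-1}\cup E_p\cup E_{p+1}})\subset[a,b],\qquad \|\phi_j\|_{L^2(X_{p+\nu})}\le\eta_\nu\quad(j\in E_p,\ \nu\ne0,\pm1).
$$

*If $\eta=\sum_{\nu\ne0,\pm1}\eta_\nu\le1$, then the singular values of the system $(\phi_j\otimes y_j)$ lie in $[a-2b\eta,\ b+2b\eta]$.*

*Proof.* We may assume $a\ge0$. Let $\|x\|_2=1$ and $f(t)=\sum_jx_j\phi_j(t)y_j$. For $t\in X_p$, let $f_\nu(t)$ be the part of this sum with $j\in E_{p-\nu}$.

Apply the bound $b$ for each fixed $t$ and integrate. This gives $\|f_\nu\|\le b\eta_\nu$ for $\nu\ne0,\pm1$.

For $j\in E_p$, the norm of $\phi_j$ on $X_{p-1}\cup X_p\cup X_{p+1}$ lies in $[1-\eta,1]$. The same argument therefore gives $a(1-\eta)\le\|f_{-1}+f_0+f_1\|\le b$. The triangle inequality finishes the proof. $\square$

### 3.4. Construction of the weights

We prove part 2 of Theorem 3.1. If $N=0$, take $P=1$. Otherwise choose an integer $r\le C\log(2/\varepsilon)$ with $14\cdot2^{-r}\le\varepsilon/6$.

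#### 3.4.1. Anchors and strips

Select a shortest bad interval, then a shortest bad interval that overlaps none of those selected, and so on until none is left. The minima exist, because there are finitely many index sets and the constraints are closed.

Call the endpoints $\xi$ of a selected interval $J'$ *anchors*, and give them the radius $\rho_\xi=\min(1,|J'|)$. Put

$$
h(s)=\min_\xi\,(\rho_\xi+|s-\xi|),\qquad\text{so that}\qquad\int_{\mathbb R}h^{-2}\le\sum_\xi\frac2{\rho_\xi}\le4N.
$$

A bad interval $J$ is at least as long as the first selected interval that it overlaps, so it contains one of its endpoints. Hence

$$
\text{every bad interval }J\text{ contains an anchor, and }h\le2|J|\text{ on }J. \tag{3.2}
$$

Let $g=1/(h\max(1,h))$ and $\delta=10^{-5}$. Cut the line at points $t_1<\dots<t_q$ into *strips*

$$
I_0=(-\infty,t_1),\qquad I_p=[t_p,t_{p+1})\quad(1\le p<q),\qquad I_q=[t_q,\infty),
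$$

so that $\int_{I_p}g=\delta$ for $p<q$ and $\int_{I_q}g\le\delta$. Give the two unbounded strips the cost one.

Both $g$ and $g^2$ are at most $h^{-2}$. So a bounded strip $I$ satisfies $\delta\le\int_Ih^{-2}$ and, by the Cauchy–Schwarz inequality, $\delta^2\le|I|\int_Ih^{-2}$. Consequently

$$
\sum_{p=0}^q\operatorname{cost}(I_p)\le2+4N\delta^{-2}\le CN. \tag{3.3}
$$

#### 3.4.2. Separating the frequencies

Fix $p$. Let $U$ be the union of $I_p$ and its neighboring strips, and let $E=\{j:s_j\in U\}$. We construct a weight polynomial $F_p$ such that

$$
\deg F_p\le Cr\operatorname{cost}(I_p),\qquad\operatorname{sv}(S_{F_p}(Y)_E)\subset[a-\varepsilon b/3,\ b+\varepsilon b/3]. \tag{3.4}
$$

If $h>5$ on $U$, then all anchors are at distance more than $4$ from $U$. The set $E$, if nonempty, then fits an interval of length at least $2\pi$ that contains no anchor. By (3.2), we can take $F_p=1$.

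Otherwise choose $s_0\in U$ with $h_0=h(s_0)\le5$. For $|s-s_0|\le h_0$ we have $h(s)\le2h_0$, and hence $g(s)\ge1/(20h_0)$. Since $\int_Ug\le3\delta$,

$$
|s-s_0|\le60\,\delta h_0\qquad(s\in U). \tag{3.5}
$$

In particular $1/h_0\le\operatorname{cost}(I_p)$. The interval $J=[s_0-h_0/5,\ s_0+h_0/5]$ contains $U$, and it is good by (3.2).

Divide the circle into equal arcs $X_i$ of length $\beta\in[|J|/4,|J|/3]$, and partition $E$ according to the arc that contains $\theta_j$. The indices belonging to three consecutive arcs fit $J$. Thus the first hypothesis of Lemma 3.2 holds.

Let $n=\lceil108/\beta\rceil$, so that $n\le109/\beta\le1090/h_0$. By (3.5), $n|s_j-s_0|\le1$ for $j\in E$. Put

$$
K(x)=1+x+\dots+x^{n-1},\qquad K(x)^r=\sum_kc_kx^k,\qquad F_p(x)=\sum_kc_k^2e^{-2ks_0}x^k.
$$

The degree of $F_p$ is less than $rn$, as (3.4) requires. The entries of $v_{F_p}(\lambda_j)$ are the Fourier coefficients of

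$$
\phi_j(\vartheta)=\frac{K(\lambda_je^{-s_0-\mathrm i\vartheta})^r}{\sqrt{F_p(|\lambda_j|^2)}}\in L^2\Big(\frac{d\vartheta}{2\pi}\Big).
$$

By Parseval's identity, we may use $\phi_j$ in place of $v_{F_p}(\lambda_j)$.

Write $u=s_j-s_0$. The Cauchy–Schwarz inequality gives $F_p(|\lambda_j|^2)\ge K(e^u)^{2r}/(rn)$. For $0<|\omega|\le\pi$,

$$
K(e^u)\ge\frac ne,\qquad|K(e^{u+\mathrm i\omega})|\le\frac{1+e}{2e^{-1/2}|\omega|/\pi},\qquad\text{so}\qquad\frac{|K(e^{u+\mathrm i\omega})|}{K(e^u)}\le\frac{27}{n|\omega|}.
$$

On an arc at cyclic offset $\nu$, $|\nu|\ge2$, from the arc of $\theta_j$, we have $|\omega|\ge(|\nu|-1)\beta$. Since $n\beta/2\pi\le18$, we can take

$$
\eta_\nu=\sqrt{18r}\,\big(4(|\nu|-1)\big)^{-r},\qquad\eta\le14\sqrt r\,4^{-r}\le\varepsilon/6.
$$

Lemma 3.2 now gives (3.4).

Set $F=\prod_pF_p$ and $Y'=S_F(Y)$. By (3.3), $\deg F\le CrN$. By Proposition 2.1, the bounds in (3.4) hold for $Y'$ on *every* three consecutive strips.

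#### 3.4.3. Separating the growth rates

For $1\le p\le q$ let $n_p=\lceil r\max(\operatorname{cost}(I_{p-1}),\operatorname{cost}(I_p))\rceil$. Put $k_p=n_1+\dots+n_p$, with $k_0=0$, and

$$
H(x)=\sum_{p=0}^q\exp\Big(-2\sum_{i\le p}n_it_i\Big)\,x^{k_p}.
$$

By (3.3), $\deg H\le CrN$. Before normalization, the entry of $v_H(e^{s+\mathrm i\theta})$ at time $k_p$ has modulus $e^{L_p(s)}$, where $L_p(s)=\sum_{i\le p}n_i(s-t_i)$.

Let $s\in I_p$. For $i\ge p+2$ we have $n_i(t_i-s)\ge n_i|I_{i-1}|\ge r$. For $i\le p-1$ we have $n_i(s-t_i)\ge n_i|I_i|\ge r$. The terms with $i=p,p+1$ have the favorable sign. Hence

$$
L_{p+\nu}(s)-L_p(s)\le-r(|\nu|-1)\qquad(\nu\ne0).
$$

Apply Lemma 3.2 to $Y'$, with $X_p=\{k_p\}$, $E_p=\{j:s_j\in I_p\}$ and $\phi_j=v_H(\lambda_j)$. Here $\eta\le4e^{-r}\le\varepsilon/6$, and the local upper bound is at most $4b/3$. The interval in (3.4) therefore widens by at most $4\varepsilon b/9$ on each side. So $P=FH$ has the required properties. $\square$

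**Remark 3.3.** The dependence on $\varepsilon$ in both parts has the right order.

For part 2, take the nodes $1$ and $e^d$ with $0<d\le1$, and let $Y=(1,1)$, $a=b=1$. Then $N=1/d$. Since $p_d(k)\ge e^{-2d\deg P}p_0(k)$, the two columns of $V_P$ have inner product at least $e^{-d\deg P}$. A smallest singular value of at least $1-\varepsilon$ thus requires $\deg P\ge N\log(1/(2\varepsilon))$.

For part 1, let $\varepsilon$ be small, $q\ge1/\varepsilon$, $a=\varepsilon$ and $b=2$. Take the nodes $e^{j/2q}$, $0\le j<2q$, with $y_{2p}=y_{2p+1}$ equal to the $p$th coordinate vector. Then $N\ge2q^2$. For $P=(1+x)^n$, the inner product within each pair is at most $e^{-cn/q^2}$. Hence $n=O(\varepsilon^2N)$ suffices for the hypothesis of part 1.

## 4. Optimal scaling of the Vandermonde matrix

### 4.1. The number of snapshots at a given level

Fix a level $T\ge1$, and let

$$
D_j(R)=\sum_{i\ne j}\log^+\frac{R}{d_{ij}}.
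$$

Call the index $j$ *crowded* if $D_j(1)\ge T$. In that case let $R_j\in(0,1]$ be the unique solution of $D_j(R_j)=T$. Define

$$
N_T=\ell+T\,\mathcal I,\qquad\mathcal I=\int_{-\infty}^{\infty}\max_{j\text{ crowded}}\frac{1}{(R_j+|s-s_j|)^2}\,ds,
$$

with $\mathcal I=0$ if no index is crowded.

**Theorem 4.1.** *Let $\lambda_1,\dots,\lambda_\ell$ be distinct and nonzero, let $T\ge1$, and let $0<\varepsilon<1$.*

1. *If $m\le\varepsilon N_T/7$, then $\kappa_2(V_PD)>e^{(1-\varepsilon)T}$ for every $P$ of degree less than $m$ and every nonsingular diagonal $D$.*
2. *If $m\ge C\log(2/\varepsilon)N_T$, then $\kappa_2(V_P)\le6Te^{(1+\varepsilon)T}$ for some $P$ of degree less than $m$.*
3. *If $m\ge C\log(2/\varepsilon)N_1$, then $\kappa_2(V_P)\le1+\varepsilon$ for some $P$ of degree less than $m$.*

We need two properties of $N_T$.

**Lemma 4.2.**

1. *There is a set $\mathcal G$ of crowded indices whose intervals $J_g=[s_g-R_g,s_g+R_g]$ do not overlap, and such that every crowded $j$ has some $g\in\mathcal G$ with $R_g\le R_j$ and $|s_g-s_j|\le2R_j$. It satisfies*
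$$
\sum_{g\in\mathcal G}\frac1{R_g}\le\mathcal I\le18\sum_{g\in\mathcal G}\frac1{R_g}.
$$
2. *If each member of a family of nonoverlapping intervals is fitted by a set of at least $T+1$ indices, then the total cost of the family is at most $25N_T/T$.*

*Proof.* Go through the crowded indices in order of increasing $R_j$. Keep an index if its interval overlaps none of those kept before. This gives $\mathcal G$.

The integral of $(R_g+|s-s_g|)^{-2}$ is $1/R_g$ over $J_g$, and $2/R_g$ over the line. Moreover, $R_g+|s-s_g|\le3(R_j+|s-s_j|)$ when $g$ is assigned to $j$. These facts give the two inequalities.

In part 2, each $s_j$ lies in at most two of the intervals, so there are at most $2\ell/T$ intervals. Those of length at least $1/4$ cost at most $8\ell/T$ in total.

If $|J|<1/4$, take $j$ in the fitting set. At least $T$ other indices have $d_{ij}\le\sqrt2|J|$. Since $4/\sqrt2>e$, we get $D_j(4|J|)>T$. So $j$ is crowded, $R_j\le4|J|$, and

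$$
\frac1{|J|}\le25\int_J\frac{ds}{(R_j+|s-s_j|)^2}.
$$

The short intervals therefore cost at most $25\,\mathcal I$ in total. $\square$

### 4.2. Proof of the lower bound

Suppose that $\deg P<m$ and $\kappa_2(V_PD)\le e^{(1-\varepsilon)T}$. Then $m\ge\ell$. Each column of $V_P$ is at distance at least $1/\kappa_2(V_PD)$ from the span of the others.

Fix $g\in\mathcal G$. There is a vector $y$ with $\|y\|_2\le e^{(1-\varepsilon)T}$ and $y^*v_P(\lambda_i)=\delta_{ig}$. The entire function $f(\zeta)=\sum_k\bar y_kw_ke^{k\zeta}$ satisfies

$$
|f(\zeta)|\le\|y\|_2\,e^{\psi(\operatorname{Re}\zeta)},\qquad f(\log\lambda_g)=e^{\psi(s_g)}.
$$

It vanishes at every logarithm of every other node. Jensen's formula on the disk of radius $R_g$ about $\log\lambda_g$ gives

$$
T=D_g(R_g)\le(1-\varepsilon)T+\frac1{2\pi}\int_0^{2\pi}\big(\psi(s_g+R_g\cos t)-\psi(s_g)\big)\,dt.
$$

By convexity, $\psi(s_g+x)+\psi(s_g-x)-2\psi(s_g)\le x\Delta(J_g)$ for $0\le x\le R_g$. The last term above is thus at most $R_g\Delta(J_g)/\pi$. Hence $\Delta(J_g)\ge\pi\varepsilon T/R_g$.

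Summing over $\mathcal G$, and using (2.2) and Lemma 4.2, we obtain

$$
m>\frac{\pi\varepsilon T\,\mathcal I}{18}\ge\frac{\varepsilon T\,\mathcal I}6.
$$

Together with $m\ge\ell$, this gives $N_T<7m/\varepsilon$. Part 1 follows. $\square$

### 4.3. Proof of the upper bounds

For part 3, take $Y=(1,\dots,1)$ and $a=b=1$. A bad interval is fitted by at least two indices, so $N(Y;1,1)\le25N_1$ by Lemma 4.2. Apply Theorem 3.1 with the tolerance $\varepsilon/3$.

For part 2, let $\tau=\lceil T\rceil$. We first find weights that control every set of at most $\tau$ columns. Theorem 3.1 will then extend this control to all columns.

#### 4.3.1. Separating two nodes

Consider $Q(x)=1+(xe^{-2s_*})^n$. The nonzero entries of $v_Q(\lambda)$ are proportional to $(1,\xi)$, where $\xi=(\lambda e^{-s_*})^n$. The sine of the angle between $(1,\xi)$ and $(1,\xi e^z)$ is

$$
\frac{|\xi|\,|1-e^z|}{\sqrt{(1+|\xi|^2)(1+|\xi e^z|^2)}}\ge c\min(1,|z|)\qquad\text{if }\big|\log|\xi|\big|\le2,\ |\operatorname{Im}z|\le\pi. \tag{4.1}
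$$

Indeed, for such $\xi$ the left side is comparable to $|1-e^z|/\sqrt{1+|e^z|^2}$. In the strip $|\operatorname{Im}z|\le\pi$, this function has only a simple zero at the origin, and it tends to one at infinity.

Put $R_j=1$ for the indices that are not crowded, and let $y_{ij}=\min(1,d_{ij}/R_j)$. Then, for every $j$,

$$
\prod_{i\ne j}y_{ij}=e^{-D_j(R_j)}\ge e^{-T}. \tag{4.2}
$$

For $i\ne j$, define $Q_{ij}$ as follows.

- If $j$ is not crowded, let $Q_{ij}=1+x/|\lambda_i|^2$. We apply (4.1) with $\xi=\lambda_i/|\lambda_i|$ and $z=\log(\lambda_j/\lambda_i)$.
- If $j$ is crowded, take its $g\in\mathcal G$, and let $Q_{ij}=1+(xe^{-2s_g})^n$. Here $n$ is the largest power of two not exceeding $1/\min(1,\max(R_j,d_{ij}))$. Then $n\le1/R_j\le1/R_g$ and $n|s_j-s_g|\le2$. We apply (4.1) with $\xi=(\lambda_je^{-s_g})^n$ and $z=n\log(\lambda_i/\lambda_j)$. If $d_{ij}\le1$, then $y_{ij}/2\le|z|\le1$. If $d_{ij}>1$, then $n=1$ and $|z|>1$.

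In both cases, the sine of the angle between the columns $i$ and $j$ of $V_{Q_{ij}}$ is at least $c_0y_{ij}$, with an absolute constant $c_0\in(0,1)$.

Passing to $Q_{ij}^r$ raises the cosine to the power $r$. By concavity in $y_{ij}^2$, the squared sine becomes at least

$$
1-(1-c_0^2y_{ij}^2)^r\ge\big(1-(1-c_0^2)^r\big)\,y_{ij}^2\ge e^{-2\varepsilon}y_{ij}^2, \tag{4.3}
$$

for a suitable integer $r\le C\log(2/\varepsilon)$.

#### 4.3.2. Small sets of columns

Define

$$
P_1(x)=\prod_{i=1}^\ell\Big(1+\frac x{|\lambda_i|^2}\Big)^r\ \prod_{g\in\mathcal G}\ \prod_{\substack{n=1,2,4,\dots\\ n\le1/R_g}}\big(1+(xe^{-2s_g})^n\big)^{r\tau}.
$$

The innermost product is the factorization of a geometric sum that underlies the recursive QR algorithm of [6, §6]. By Lemma 4.2,

$$
\deg P_1\le r\ell+2r\tau\mathcal I\le4rN_T.
$$

Let $|E|\le\tau$ and $j\in E$. The polynomial $P_1$ is divisible, factor by factor, by $\prod_{i\in E\setminus\{j\}}Q_{ij}^r$. By Proposition 2.1, we may regard the columns of $V_{P_1}$ as tensor products, with a separate factor for each $Q_{ij}^r$ and one for the remaining polynomial.

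In the factor for $Q_{ij}^r$, choose a unit vector that is orthogonal to column $i$ and has the largest possible inner product with column $j$. In the remaining factor, choose column $j$ itself. The tensor product of these vectors is a unit vector orthogonal to all columns $i\in E\setminus\{j\}$.

Since $|E|-1<T$, (4.2) and (4.3) show that its inner product with column $j$ has modulus at least $e^{-(1+\varepsilon)T}$. This holds for every $j\in E$. Consequently

$$
\operatorname{sv}\big((V_{P_1})_E\big)\subset[a,b],\qquad a=\frac{e^{-(1+\varepsilon)T}}{\sqrt\tau},\qquad b=\sqrt\tau. \tag{4.4}
$$

#### 4.3.3. All columns

Take $Y=V_{P_1}$. By (4.4), every bad interval is fitted by at least $\tau+1\ge T+1$ indices. Lemma 4.2 gives $N(Y;a,b)\le25N_T/T$.

Apply Theorem 3.1 with the tolerance $a/(2b)$. Since $\log(4b/a)\le CT$, it provides a polynomial $P_2$ with

$$
\deg P_2\le CN_T,\qquad\operatorname{sv}(V_{P_1P_2})\subset[a/2,\ b+a/2].
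$$

Thus $P=P_1P_2$ has degree at most $C\log(2/\varepsilon)N_T$, and

$$
\kappa_2(V_P)\le3b/a\le6Te^{(1+\varepsilon)T}.\qquad\square
$$

**Corollary 4.3.** *Fix $K>1$. The least $m$ for which $\kappa_2(V_P)\le K$ for some $P$ of degree less than $m$ lies between two positive multiples of the number $N_*$ in (1.2). The multiples depend only on $K$.*

*Proof.* A crowded index satisfies $d_j\le R_j\le e^Td_j$. Any other index has $d_j>e^{-T}$, and so contributes less than $2e^T$ to the integral in (1.2). Hence $N_T$ and $N_*$ are comparable, with constants depending only on $T$. Use part 3 of Theorem 4.1 for the upper bound. For the lower bound, use part 1 with $\varepsilon=1/2$ and $T=\max(1,2\log K)$. $\square$

## 5. Examples

Write $\kappa_m$ for the infimum of $\kappa_2(V_P)$ over $\deg P<m$. The symbol $\asymp$ denotes equality up to absolute constant factors.

**Example 5.1 (one circle).** If all nodes have the same modulus, the integral in (1.2) equals $2/\min_jd_j$. Thus $N_*\asymp1/\min_jd_j$. This is the order of the threshold in [14], and no weights can lower that order.

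**Example 5.2 (a planar grid).** Take the $\ell=q^2$ nodes $2^{-1-\nu/q}e^{2\pi\mathrm i\nu'/q}$, $0\le\nu,\nu'<q$. Then $d_j\ge(\log2)/q$, and $N_*\asymp\ell$. So $\kappa_m\le1+\varepsilon$ once $m\ge C\ell\log(2/\varepsilon)$.

With unit weights, the scaled condition number is at least $2^{\ell-1}/\sqrt\ell$ for *every* $m$. To see this, argue as in [15]. Some unit vector is annihilated by the first $\ell-1$ rows of $V_P$, and the remaining rows have Frobenius norm at most $\sqrt\ell\,2^{1-\ell}$.

**Example 5.3 (real nodes).** Let all nodes lie in $[1/2,1]$, and let $1\le T\le\ell/6$. Form $G\ge\ell/(6T)$ disjoint groups of $\lceil T\rceil+1$ consecutive nodes. The intervals spanned by their logarithms have total length less than one, so their total cost is at least $G^2$. Lemma 4.2 gives $N_T\ge\ell^2/(900T)$. Taking $T$ to be a small multiple of $\ell^2/m$ in Theorem 4.1, we get

$$
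\log\kappa_m\ge c\,\ell^2/m\qquad(\ell\le m\le c\ell^2).
$$

This order is attained by $\lambda_j=2^{-j/\ell}$. Since $\sum_{k\ge1}\log^+(x/k)\le x$, these nodes satisfy $D_j(R)\le3\ell R$. Hence $R_j\ge T/(3\ell)$ for crowded $j$, and $N_T\le7\ell+9\ell^2/T$. Part 2 of Theorem 4.1 now gives

$$
\log\kappa_m\asymp\ell^2/m\qquad(C\ell\le m\le c\ell^2).
$$

**Example 5.4 (random nodes).** Let the pairs $(s_j,\theta_j)$ be independent and uniform in $[-1,0]\times[0,2\pi)$. We claim that $\mathbb EN_*\le C\ell^{4/3}$, and that $N_*\ge c\ell^{4/3}$ with probability tending to one.

Put $h(s)=\min_j(d_j+|s-s_j|)$. A union bound over pairs gives $\Pr(h(s)\le t)\le\ell^2t^3$, and hence $\mathbb E\,h(s)^{-2}\le3\ell^{4/3}$. The integral of $h^{-2}$ outside $[-2,1]$ is at most $2$. This proves the first claim.

For the second, cut $[-1,0]$ into $n=\lceil\ell^{2/3}\rceil$ equal intervals and the circle into $7n$ equal arcs. With probability tending to one, the nodes contain a Poisson sample of mean size $\ell/2$. A given cell contains two points of that sample with probability of order $1/n$, independently of the other cells. So, with probability tending to one, a fixed fraction of the $n$ intervals are fitted by a pair. Each of them costs $n$, and Lemma 4.2 gives $N_*\asymp N_1\ge cn^2$.

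## 6. Concluding remarks

For distinct nonzero Ritz values, we have determined how many snapshots are needed before weights can bring the reconstruction problem to a prescribed conditioning. The answer holds up to a tolerance in the conditioning and a factor in $m$ that depends only on that tolerance. In the worst case over the Ritz vectors, it is the explicit number $N_T$. For given Ritz vectors, it is the packing number $N(Z;a,b)$.

The lower bounds apply to all weights, including unit weights and forgetting factors. The upper bounds are constructive, but we have not optimized their constants, and those produced by §3.4 are too large for direct use. The weights may also span many orders of magnitude. Finally, changing the weights changes the minimizer of (1.1) unless the snapshots are fitted exactly. The results describe the conditioning that weights can achieve, and make no claim about the statistical quality of the resulting amplitudes.
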